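# Exact Graphical Models for Distribution Grids: A Classification of Load Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radial grid can be learned from its voltages if the voltages at the two ends of a line make the two sides of that line conditionally independent. This property is known for linear power flow models. We ask which loads make it hold under the exact, lossy AC equations. We answer the question line by line, for every tree and every choice of impedances, in a class of voltage-dependent loads that includes the ZIP, exponential and smooth droop models. Away from the first bus, the property holds exactly when the loads below the line are shifted power laws in the voltage magnitude, with Hölder conjugate exponents at neighboring buses. For ZIP and exponential loads, only constant impedances qualify. The answer does not depend on the load distribution. We also determine which four-bus tests hold for all load distributions, and prove that a grid of random impedances is recovered exactly for all continuous load densities.

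## I. Introduction

Distribution grids are operated as trees, and the tree in use is often unknown to the operator. Deka, Backhaus and Chertkov [1] showed how to find it from voltage statistics. With independent injections and a linear power flow, the graphical model of the voltages joins buses that are at most two hops apart. Lines can then be detected by conditional independence tests on quartets of buses.

Their Lemma 1 extends this graphical model to any invertible power flow whose Jacobian determinant separates into local factors. They remark that nonlinear examples may exist, but give none. The line equations are fixed by physics. The determinant, however, also depends on how each load responds to its own voltage. We therefore ask: *for which loads is the graphical model exact under AC power flow?*

### A. Prior Work

The approach of [1] has been extended to three-phase grids [2] and meshed grids [3], in both cases after linearization. Reference [4] obtains similar independences from independent current phasors, which is again a linear model. Reference [5] learns trees with monotone nonlinear flows by a spanning tree method. The tutorial [6] surveys the area. Spirtes [7] observed that a Jacobian can destroy graphical independences in a nonlinear feedback system. We know of no earlier classification of the load laws that preserve them.

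Several of our tools are known. Elimination from the leaves is standard for radial networks. For impedance loads, the voltages obey the Green function recursion for Schrödinger operators on trees [8, Prop. 3.1]. The real analogue of their Jacobian is computed in [9, Sec. 6.2]. The polynomial argument for generic faithfulness follows Meek [10], and mixtures are used for that purpose in [11].

### B. Contribution

Theorem 1 gives a necessary and sufficient condition for conditional independence across a line. It identifies a family of nonlinear models that satisfy the hypothesis of [1, Lemma 1]. Its main content is that there are no others in the class considered. Theorem 2 gives the same classification for individual quartets. Theorem 3 gives exact recovery for impedance loads, with no assumption of faithfulness, invertibility or light loading.

Section II describes the grid and its loads. Section III computes the voltage density. Section IV proves the classification, Section V applies it to learning, and Section VI concludes.

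## II. Distribution Grid: Structure, Power Flow and Loads

**Radial Structure:** The grid is a tree on buses $0,1,\dots,n$. The substation $0$ has a fixed voltage $V_0\ne0$ and, as in [1], a single neighbor, bus $1$. Let $\mathcal T$ be the tree on the load buses $1,\dots,n$. We write $\hat b$ for the parent of $b$, and $\mathcal T_b$ for $b$ together with its descendants. A leaf is a bus without children.

An edge $(ab)$ of $\mathcal T$ with $a=\hat b$ has two *sides*,
$$B=\mathcal T_b\setminus\{b\},\qquad A=\mathcal T\setminus(\mathcal T_b\cup\{a\}).$$
The edge is *internal* if both sides are nonempty. A function is *one-sided* if it depends only on $(V_A,V_a,V_b)$ or only on $(V_B,V_a,V_b)$.

**Power Flow:** Line $(ab)$ has admittance $y_{ab}\neq0$, and $Y_a=\sum_{b\sim a}y_{ab}$. With $V_a=v_ae^{i\theta_a}$, the complex injection at $a$ is
$$P_a=\bar Y_av_a^2-\sigma_a,\qquad \sigma_a=\sum_{b\sim a}w_{ab},\qquad w_{ab}=\bar y_{ab}V_a\bar V_b. \tag{1}$$

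**Load Laws:** Each load has a random parameter $\xi_a\in\mathbb C$ and obeys
$$P_a=F_a(v_a,\xi_a). \tag{2}$$
Here $F_a$ is real analytic on $I_a\times K_a$, where $I_a\subset(0,\infty)$ is an open interval and $K_a\subset\mathbb C$ is open and connected. Each map $F_a(v,\cdot)$ is a diffeomorphism onto its image.

The law is *affine* if $F_a=M_a(v)\xi+m_a(v)$ with $M_a(v)$ real-linear. The ZIP and exponential models [12] are affine with $m_a=0$. They multiply $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ by quadratics or by powers of $v$. In particular, $F_a=\xi$ is a constant power and $F_a=v^2\xi$ is a constant impedance. The term $m_a$ covers capacitors, line charging and analytic droop curves.

## III. Graphical Model from Exact Power Flows

**Assumption 1:** The $\xi_a$ are independent, with continuous densities $f_a$ that vanish outside $K_a$. We call such densities *admissible*.

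**Assumption 2:** There is an open operating region, defined by separate constraints on the two end voltages of each line, in which (1)–(2) have exactly one solution for each $\xi\in\prod_aK_a$. At these solutions, $(\partial\xi_a/\partial V_b)_{a,b\in W}$ is invertible for every set $W$ of load buses.

**Assumption 3:** The laws at the leaves, and at buses within two hops of the substation, are affine. The other laws are unrestricted.

Jacobians and determinants are taken over the reals. Assumption 2 holds for lightly loaded ZIP or exponential feeders with positive line resistances. Indeed, all principal submatrices of the reduced admittance matrix are then invertible, and the inverse function theorem applies at the flat voltage profile.

Let $\mathcal U$ be the open set of solutions in Assumption 2. A *box* is a subset of $\mathcal U$ that is a product of open intervals in the coordinates $v_a,\theta_a$. The voltage density is
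$$p(V)=\mathbf 1_{\mathcal U}(V)\,|J(V)|\prod_af_a(\xi_a(V)),\qquad J=\det\frac{\partial\xi}{\partial V}. \tag{3}$$
Since $\xi_a(V)$ involves only $a$ and its neighbors, everything in (3) except $|J|$ is a product of one-sided factors.

**Graphical Model:** Let $\mathcal T^2$ join load buses at distance at most two. This graph is chordal, and its minimal separators are the internal edges. The voltages therefore factorize over $\mathcal T^2$ exactly when $V_A\perp V_B\mid V_a,V_b$ for every internal edge. We will use the fact that conditional independence of $x$ and $y$ given $z$ is equivalent to
$$p(x,y,z)\,p(x',y',z)=p(x,y',z)\,p(x',y,z)\quad\text{a.e.} \tag{4}$$

To compute $J$, regard $\sigma=\bar Y_av^2-F_a(v,\xi)$ as a function of $(v,\xi)$ and define
$$H_a(v,\sigma)=v\,\partial_v\sigma-\sigma .$$
For an affine law,
$$H_a=L_a\sigma+\beta_a,\qquad L_a\sigma=\gamma_a\sigma+\delta_a\bar\sigma, \tag{5}$$
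where $\gamma_a,\delta_a,\beta_a$ are functions of $v_a$. For $\operatorname{Re}\Lambda\neq0$, put
$$\Lambda^\dagger=\frac{1-i\operatorname{Im}\Lambda}{\operatorname{Re}\Lambda}.$$
This map is an involution, and $\operatorname{Re}\Lambda\cdot\operatorname{Re}\Lambda^\dagger=1$.

**Lemma 1.** *Define $\Lambda_b$ from the leaves upward by*
$$w_{b\hat b}\Lambda_b=H_b-\sum_{c:\,\hat c=b}w_{bc}\Lambda_c^\dagger. \tag{6}$$
*On $\mathcal U$ we have $\operatorname{Re}\Lambda_b\neq0$ and*
$$|J|=\prod_b\frac{|y_{b\hat b}|^2v_{\hat b}^2}{|\det\partial_\xi F_b|}\,|\operatorname{Re}\Lambda_b|. \tag{7}$$

*Proof.* Put $x_b=d\log v_b$ and $\phi_b=d\theta_b-d\theta_{\hat b}$. This change of variables contributes the factor $\prod_bv_b^{-2}$. Differentiating (1)–(2) gives
$$-\partial_\xi F_b\,d\xi_b=w_{b\hat b}(x_{\hat b}+i\phi_b)+\sum_{c:\,\hat c=b}w_{bc}(x_c-i\phi_c)-H_bx_b .$$
Eliminate the pairs $(x_b,\phi_b)$ from the leaves upward. We claim that, once the descendants of $b$ are eliminated, the right side becomes
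$$w_{b\hat b}(x_{\hat b}+i\phi_b-\Lambda_bx_b).$$
This holds at leaves. Where it holds, the pivot has absolute determinant $|w_{b\hat b}|^2|\operatorname{Re}\Lambda_b|$, which is nonzero by Assumption 2 with $W=\mathcal T_b$. Setting the reduced row to zero gives $x_b-i\phi_b=\Lambda_b^\dagger x_{\hat b}$. Substituting into the parent's row proves the claim there, by (6). Multiplying the pivots gives (7). ∎

Note that $\Lambda_b$ depends only on the voltages in $\mathcal T_b\cup\{\hat b\}$. It is unchanged when these are all rotated by the same angle.

**Conjugate Loads:** For $\alpha\in\mathbb C$ with $\operatorname{Re}\alpha\ne1$, let
$$\alpha'=\frac{\bar\alpha}{\operatorname{Re}\alpha-1},\qquad\text{so that}\quad\alpha'-1=(\alpha-1)^\dagger .$$
For real $\alpha\neq0$, this is Hölder's relation $1/\alpha+1/\alpha'=1$.

A *sub-feeder* $S$ with head $h$ consists of a load bus $h$ and the trees $\mathcal T_c$ of one or more of its children. We call $S$ *conjugate* if it has exponents $\alpha_k$, with $\alpha_{\hat k}=\alpha_k'$ on each of its lines, such that
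$$F_k=\bar Y_kv^2+\zeta_k(\xi)v^{\alpha_k}\quad(k\ne h),\qquad F_h=m(v)+\zeta_h(\xi)v^{\alpha_h} \tag{8}$$
for some functions $\zeta_k$ and $m$. With $\gamma_k=\alpha_k-1$, (8) is equivalent to
$$H_k=\gamma_k\sigma\quad(k\neq h),\qquad H_h=\gamma_h\sigma+\beta_h(v). \tag{9}$$

An internal edge $(ab)$ is *conjugate* if $\mathcal T_b$ is conjugate, or if $a=1$ and $A\cup\{1\}$ is conjugate.

**Example:** Constant impedances are conjugate, since $2'=2$. So is a feeder with $F_k=\bar Y_kv^2+\xi v^3$ at even depths and $F_k=\bar Y_kv^2+\xi v^{3/2}$ at odd depths. Both have a scaling symmetry, which exists because a tree is bipartite. Multiply the voltages at buses with exponent $\alpha$ by $t>0$, and those in the other color class by $t^{\bar\alpha-1}$. Every ratio $\sigma_k/v_k^{\alpha_k}$ below the head is then unchanged.

## IV. Conditional Independence across a Line

We first study the grid below a line, and then the grid above it. Both arguments rotate one voltage at fixed magnitudes, which turns the unknown coefficients in (5) into constants.

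We use three facts about real trigonometric polynomials. An identity on an arc holds on the whole circle. Degrees add under multiplication. A polynomial of degree $d\geq1$ in $e^{i\theta}$, or in $e^{-i\theta}$, has a real part of degree $d$.

**Lemma 2.** *Let $S$ be a sub-feeder with head $h$. If $S$ is conjugate, then $\Lambda_h$ does not depend on the voltages in $S\setminus\{h\}$. Conversely, if $\Lambda_h$ does not depend on them on some box, then $S$ is conjugate.*

*Proof.* Under (9), induction in (6) gives $\Lambda_c=\gamma_c$ for $c\in S\setminus\{h\}$. The terms $w_{hc}$ with $c\in S$ then cancel in the formula for $\Lambda_h$.

For the converse, we shrink the box when needed. Suppose that $c$ is a child of $k$ and that $\Lambda_k$ is independent of $V_{\mathcal T_c}$. The strict descendants of $c$ enter $\Lambda_k$ only through $\Lambda_c^\dagger$, so $\Lambda_c$ is independent of their voltages. By induction, $\Lambda_k$ is independent of $V_{\mathcal T_c}$ for every line $(kc)$ of $S$ with $k=\hat c$.

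*Every $H_k$ with $k\in S$ has the form (5) locally.* For leaves and for $k=1$, this is Assumption 3. Otherwise take a child $c\in S$ of $k$. For fixed $V_k$, use $w_{kc}$ as a coordinate in place of $V_c$. Differentiating (6) gives
$$\partial_\sigma H_k(v_k,\sigma_k)=\frac{\partial(w_{kc}\Lambda_c^\dagger)}{\partial w_{kc}}$$
as real $2\times2$ matrices. The right side does not involve $V_{\hat k}$, while changing $V_{\hat k}$ moves $\sigma_k$ in every direction. Hence $\partial_\sigma^2H_k=0$.

*The coefficients satisfy (9).* For a line $(kc)$ of $S$, put
$$C_c=L_kw_{kc}-w_{kc}\Lambda_c^\dagger. \tag{10}$$
This is the part of $w_{k\hat k}\Lambda_k$ that involves $V_{\mathcal T_c}$, so it depends only on $V_k$. By rotation invariance it depends only on $v_k$. Equations (10) and (6) give
$$\Lambda_c^\dagger=\gamma_k+\delta_k\frac{\bar w_{kc}}{w_{kc}}-\frac{C_c}{w_{kc}},\qquad
\Lambda_c=\gamma_c+\delta_c\frac{\bar w_{ck}}{w_{ck}}+\frac{\beta_c+\sum_{\hat d=c}C_d}{w_{ck}}.$$
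Vary only $t=e^{i\theta_c}$. The terms of the first expression are multiples of $1,t^2,t$. Those of the second are multiples of $1,t^{-2},t^{-1}$. The two real parts have product $1$, so both expressions are constant in $t$. Thus
$$\delta_k=\delta_c=C_c=0,\qquad \beta_c+\sum_{\hat d=c}C_d=0.$$
This holds on every line of $S$, so $\beta_c=0$ for $c\ne h$. Also $\gamma_k(v_k)=\gamma_c(v_c)^\dagger$. Since $v_k$ and $v_c$ vary independently, both are constant.

We have proved (9) on an open set. Analyticity extends it to each $I_k\times K_k$. ∎

Now fix an internal edge $(ab)$. Number the path from the substation to $b$ as $0,1,\dots,r$, so that $a=r-1$ and $b=r$. For $1\le j<r$, let
$$\tilde H_j=H_j-\sum_{c:\,\hat c=j,\ c\ne j+1}w_{jc}\Lambda_c^\dagger .$$
Given $u=(x_{r-1},x_r,\phi_r)\in\mathbb R^3$, solve
$$w_{j,j-1}(x_{j-1}+i\phi_j)=\tilde H_jx_j-w_{j,j+1}(x_{j+1}-i\phi_{j+1}) \tag{11}$$
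for $j=r-1,\dots,1$, and set $\ell(u)=x_0$. Each step is an invertible linear map of $\mathbb R^3$. The coefficients of the linear functional $\ell$ do not involve $V_B$.

For $u_b=(\operatorname{Re}\Lambda_b,1,\operatorname{Im}\Lambda_b)$, equation (6) gives $x_{j-1}+i\phi_j=\Lambda_jx_j$ at every step. Hence
$$\ell(u_b)=\prod_{j=1}^r\operatorname{Re}\Lambda_j. \tag{12}$$
All other factors in (7) are one-sided.

**Lemma 3.** *Let $a\neq1$. At every point of an open dense subset of $\mathcal U$, the following holds. If $u\in\mathbb R^3$ is fixed and $\ell(u)$ remains zero under all small changes of $V_A$, then $u=0$.*

*Proof.* Here $r\ge3$, and buses $1$ and $2$ satisfy (5). Let
$$\rho=\frac{w_{12}}{w_{10}}=\frac{\bar y_{12}\bar V_2}{\bar y_{10}\bar V_0},\qquad
D=\operatorname{Re}\big(\gamma_1(1+\rho)\big)\operatorname{Re}\gamma_2-\operatorname{Im}\rho\operatorname{Im}\gamma_2-\operatorname{Re}\rho .$$
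At fixed magnitudes, $D$ is a trigonometric polynomial in $\arg\rho$. Its constant term is $g=\operatorname{Re}\gamma_1\operatorname{Re}\gamma_2$, and the coefficient of $\operatorname{Re}\rho$ is $g-1$. These cannot both vanish. So the set where $D\neq0$ and $\operatorname{Im}\rho\ne0$ is open and dense.

Take a point of this set and suppose $u\ne0$. Rotate all load voltages outside $\mathcal T_2$ by a common angle, and put $t=e^{i\theta_1}$. These buses lie in $A$. The rotation leaves $\rho$ unchanged, as well as the steps $j\ge3$ of (11). Thus $(x_2,x_3,\phi_3)$ is a fixed nonzero vector.

Step $j=2$ gives
$$\Theta:=x_1+i\phi_2=x_2\gamma_2+x_2\delta_2\frac{\bar w_{21}}{w_{21}}+\frac{\kappa}{w_{21}},$$
where $\kappa$ is independent of $t$. If $x_2=0$, then $\kappa=-w_{23}(x_3-i\phi_3)\ne0$. The three terms of $\Theta$ are multiples of $1,t^2,t$.

Step $j=1$, with $x_0=0$, gives
$$G\operatorname{Re}\Theta-\operatorname{Im}\rho\operatorname{Im}\Theta=x_2\operatorname{Re}\rho,\qquad G=\operatorname{Re}(\tilde H_1/w_{10}). \tag{13}$$
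The other branches at bus $1$ rotate with it, so $\tilde H_1=L_1((1+\rho)w_{10})+\text{const}$. Therefore $G$ is a trigonometric polynomial with mean $\operatorname{Re}(\gamma_1(1+\rho))$.

Suppose that $\Theta$ is not constant. If $G$ is not constant, the first term of (13) has higher degree than the others, which is impossible. If $G$ is constant, the left side is $\operatorname{Re}((G+i\operatorname{Im}\rho)\Theta)$, which is not constant. This is impossible too.

Hence $\Theta=x_2\gamma_2$ and $\kappa=0$, so $x_2\neq0$. Averaging (13) over the circle gives $x_2D=0$, a contradiction. ∎

**Theorem 1.** *For an internal edge $(ab)$, the following are equivalent.*

1. *The edge is conjugate.*
2. *$|J|$ is a product of one-sided functions.*
3. *$V_A\perp V_B\mid V_a,V_b$ for every admissible choice of densities.*
4. *$V_A\perp V_B\mid V_a,V_b$ for one admissible choice of densities.*

*Proof.* Under statement 1, Lemma 2 makes every factor of (7) one-sided. This gives statement 2. By (3), statement 2 implies statement 3, which implies statement 4.

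Assume statement 4. On a box where $p>0$, the load densities cancel from (4). Consequently,
$$\log|J|\text{ is a sum of one-sided functions on some box.} \tag{14}$$
We show that (14) implies statement 1.

Let $a\ne1$, and shrink the box so that Lemma 3 applies. Fix $V_a,V_b$ and take two values of $V_B$, with vectors $u_b$ and $u_b'$. By (12) and (14), the ratio $s=\ell(u_b)/\ell(u_b')$ is independent of $V_A$. Lemma 3 gives $u_b=su_b'$. The middle coordinates force $s=1$, so $\Lambda_b$ is independent of $V_B$. By Lemma 2, $\mathcal T_b$ is conjugate.

Let $a=1$. In the notation (10),
$$w_{10}\Lambda_1=L_1w_{10}+\beta_1+\sum_{\hat c=1}C_c,$$
so $\Lambda_1$ is a sum of one-sided terms. Taking mixed derivatives in (14), in polar coordinates, gives
$$\partial_A\operatorname{Re}\Lambda_1\otimes\partial_B\operatorname{Re}\Lambda_1=0 .$$
One of these two gradients vanishes on a smaller box. A common rotation of all load voltages turns $w_{10}$ but preserves the derivatives of each $C_c$. So the corresponding gradient of $\Lambda_1$ itself vanishes. If this side is $A$, Lemma 2 shows that $A\cup\{1\}$ is conjugate. If it is $B$, then $\Lambda_b$ is independent of $V_B$, and $\mathcal T_b$ is conjugate. ∎

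Thus the graphical model of [1] is exact if and only if every internal edge is conjugate. For the usual loads, the condition is simple.

**Corollary 1.** *Suppose all loads are ZIP or exponential, with bus-dependent coefficients. For an internal edge with $a\ne1$, we have $V_A\perp V_B\mid V_a,V_b$ if and only if every load in $\mathcal T_b$ is a constant impedance.*

*Proof.* Impedances are conjugate. Conversely, let $\mathcal T_b$ be conjugate and let $k$ be one of its leaves. Then
$$M_k(v)\xi=\bar y_{k\hat k}v^2+\zeta_k(\xi)v^{\alpha_k}.$$
So $\zeta_k$ is affine, and the identity extends to $\xi=0$. Since $y_{k\hat k}\ne0$, this forces $\alpha_k=2$. All exponents in $\mathcal T_b$ are then $2$, and (8) shows that each $M_j(v)$ is $v^2$ times a constant map. ∎

For example, on the path $0,1,2,3,4$ with constant-power loads, $V_1\perp V_4\mid V_2,V_3$ fails for all impedances and all admissible densities.

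## V. Quartet Tests and Topology Learning

A quartet test observes one bus on each side. It could in principle hold even when the full sides are dependent. We show that it cannot do so for all load distributions.

Call two sets of load buses *linked* if vertex-disjoint paths match them one to one. Paths of length zero are allowed. We write $R^c=\mathcal T\setminus R$.

**Lemma 4.** *If $X$ and $R$ are linked, then $(V_X,\xi_{R^c})$ are local coordinates on $\mathcal U$.*

*Proof.* We must show that the submatrix of $\partial\xi/\partial V$ with rows $R^c$ and columns $X^c$ is invertible. We use induction on the total length of the paths. For length zero this is Assumption 2.

Otherwise, let a path begin with the line $(qq')$, where $q\in X$. Removing this line splits $\mathcal T$ into $W\ni q$ and $W'\ni q'$, and no other path crosses it. Order the rows as
$$W\setminus(R\cup\{q\}),\quad\{q\},\quad W'\setminus R,$$
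and the columns as
$$W\setminus X,\quad\{q'\},\quad W'\setminus(X\cup\{q'\}).$$
The matrix is block triangular with square diagonal blocks. The middle block $\partial\xi_q/\partial V_{q'}$ is invertible by (1). The other two form the submatrix for $X\cup\{q'\}$ and $R\cup\{q\}$, which are linked with smaller total length. ∎

**Theorem 2.** *For distinct load buses $a,b,c,d$, the relation $V_c\perp V_d\mid V_a,V_b$ holds for all admissible densities if and only if $(ab)$ is a conjugate edge on the path from $c$ to $d$. Moreover, arbitrarily close in total variation to any admissible densities, there are admissible densities for which all other quartet relations fail.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, fix $V^\circ\in\mathcal U$, with parameters $\xi^\circ$. We use densities that are positive at $\xi^\circ_j$ and supported so close to it that all voltages lie in the coordinate charts below.

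*Case 1: $(ab)$ is not an edge of the path from $c$ to $d$.* There is a set $R$ linked to both $\{a,b,c\}$ and $\{a,b,d\}$:

- If the path avoids $a$ and $b$, take $R=\{a,b,c\}$.
- If it contains just one of them, say $a$, take $R=\{b,c,d\}$.
- If it contains both, take $R=\{c,e,d\}$, with $e$ strictly between $a$ and $b$.

By Lemma 4, fixing $V_a,V_b,\xi_{R^c}$ at their base values leaves a surface on which either $V_c$ or $V_d$ is a coordinate. Fix the densities on $R$. Choose distinct points $V^1,V^2$ of the surface at which these densities are positive.

Now concentrate the remaining densities tightly enough. The quartet density is then positive near the quartets of $V^1$ and $V^2$, but zero near $(V_a^\circ,V_b^\circ,V_c^1,V_d^2)$. This violates (4).

*Case 2: $(ab)$ is an edge with $c\in A$ and $d\in B$, and the relation holds for all admissible densities.* We prove (14).

For $k\in B$, put $R_k=\{b,k\}$ if $d$ lies on the path from $b$ to $k$, and $R_k=\{d,k\}$ otherwise. Define $R_j$ for $j\in A$ in the same way, using $a,c$ in place of $b,d$. Then $R=R_j\cup R_k$ is linked to $\{a,b,c,d\}$.

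For fixed $V_a,V_b$, the chart of Lemma 4 is the product of a chart for $V_A$ and a chart for $V_B$. Its determinant is therefore a product of one-sided functions. Fixing also $\xi_{R^c}=\xi^\circ_{R^c}$ leaves a product of two surfaces, parametrized by $V_c$ and $V_d$. Let $\Pi_j$ and $\Pi_k$ be their tangent planes at $V^\circ$.

Fix the densities on $R$, and let the others shrink to point masses. Near the base point, the quartet density is continuous. It converges pointwise to $|J|$ on these surfaces, times positive one-sided factors. Identity (4) passes to the limit. Hence the mixed Hessian $\partial_A\partial_B\log|J|$ vanishes on $\Pi_j\times\Pi_k$.

The planes $\Pi_k$ span the tangent space of $V_B$. To see this, use $\xi_B$ as coordinates. If $R_k=\{b,k\}$, then $\Pi_k$ is the coordinate plane of $\xi_k$, and this includes $k=d$. Otherwise $\Pi_k$ lies in the sum of the planes of $\xi_d$ and $\xi_k$. It projects bijectively onto the latter, because $\{a,b\}$ is linked to $\{a,d\}$.

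The same argument applies to $A$. So the whole mixed Hessian vanishes at $V^\circ$, which was arbitrary. This proves (14), and the edge is conjugate.

*Simultaneous failure.* Let $f^{(0)}$ be the given densities. For each quartet relation $q$ that does not always hold, choose densities $f^{(q)}$ that violate it. Give bus $j$ the density $\sum_{q\ge0}\lambda_qf_j^{(q)}$, where $\lambda$ is a probability vector.

For relation $q$, the difference of the two sides of (4) is a polynomial in $\lambda$, whose coefficients are functions modulo null sets. It is nonzero at the vertex $\lambda_q=1$. Hence almost every $\lambda$ violates all these relations at once, including values arbitrarily close to $\lambda_0=1$. ∎

Call densities *faithful* if they have the property in the last sentence of Theorem 2. Suppose that every internal edge is conjugate and that the densities are faithful. A quartet test then passes exactly when $(ab)$ is an edge between $c$ and $d$. So the method of [1] is exact under AC power flow. We state a version of it for trees $\mathcal T$ that contain a path of four lines.

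**Algorithm 1** (after [1])

1. Declare $(ab)$ an internal edge if $V_c\perp V_d\mid V_a,V_b$ for some $c,d$. Let $\mathcal T'$ be the tree formed by these edges.
2. For each bus $l\notin\mathcal T'$ and each edge $(ab)$ of $\mathcal T'$, choose $c\in\mathcal T'\setminus\{a,b\}$. Place $l$ across the edge from $c$ if $V_c\perp V_l\mid V_a,V_b$, and on the side of $c$ otherwise.
3. Attach $l$ to the unique bus of $\mathcal T'$ that agrees with all these placements.

**Working and Complexity:** The tree $\mathcal T'$ has at least three buses, so the choice in Step 2 is possible. A bus of a tree is determined by its side of every edge, which justifies Step 3. The algorithm uses $O(n^4)$ tests.

The algorithm can also be run on $\mathcal T^2$, with graph separation in place of the tests. For impedance loads, that graph is available without any faithfulness assumption.

**Theorem 3.** *Let $n\ge3$ and $F_a=v^2\xi$ at every bus. Let the $\xi_a$ be independent, with arbitrary continuous densities on $\mathbb C$. Assumption 2 is not required. Two voltages are conditionally independent given all the others if and only if their buses are more than two hops apart. In particular, the voltage distribution determines $\mathcal T$ if it contains a path of four lines.*

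*Proof.* Put
$$\eta_a=Y_a-\bar\xi_a=\sum_{b\sim a}y_{ab}V_b/V_a,$$
and let $g_a$ be its density. Working from the leaves, these equations determine each ratio $V_{\hat a}/V_a$ uniquely, and all ratios are almost surely nonzero. The computation in Lemma 1, with every $\Lambda_a=1$, gives
$$p(V)=\prod_ag_a(\eta_a)\,|y_{a\hat a}|^2v_{\hat a}^2v_a^{-4}.$$
This proves independence beyond two hops.

Let $a$ have two load neighbors $c,d$, and write $g=g_a$. For any $z\in\mathbb C$, there is a voltage vector with $\eta_a=z$ at which all other factors are positive. Indeed, choose the other $\eta_k$ from the leaves upward, avoiding finitely many values each time, and use a child of $a$ to keep the ratio at $a$ nonzero.

*Two hops.* Suppose $V_c$ and $V_d$ are conditionally independent. Only $g$ involves both, so (4) gives
$$g(z+s+t)g(z)=g(z+s)g(z+t)$$
for small $s,t$. Taking $s=t$ shows that the zero set of $g$ is open. It is also closed, so $g>0$ everywhere. Then $\log g$ is locally affine, hence affine, and $g$ is not integrable. This is a contradiction.

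*One hop.* Since $n\geq3$, any edge can be written as $(ad)$, where $a$ has a second load neighbor $c$. Suppose $V_a$ and $V_d$ are conditionally independent. Dividing $V_a$ by $\tau$ and shifting $V_d$, we obtain from (4)
$$g(\tau(z+s))g(z)=E\,g(z+s)g(\tau z)$$
for $\tau$ near $1$ and small $s$. The factor $E>0$ comes from $g_d$. Choosing $\tau z=z+s$ shows as before that $g>0$ on $\mathbb C\setminus\{0\}$.

Changing $V_c$ moves $z$ without changing $E$. Take logarithms and apply $\partial_{\bar\tau}\partial_s$ at $(\tau,s)=(1,0)$, in the sense of distributions in $z$. This shows that $\bar z\,\Delta\log g$ is locally constant. Since $\Delta\log g$ is real, the constant is zero.

Thus $\log g$ is harmonic on the punctured plane, and its mean on $|z|=r$ is $c_0+c_1\log r$. Jensen's inequality gives
$$\int g\ \ge\ 2\pi e^{c_0}\int_0^\infty r^{c_1+1}\,dr=\infty,$$
again a contradiction. ∎

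## VI. Conclusion

Under exact AC power flow, the validity of the graphical model of [1] depends on the load laws and not on their probability distribution. It holds precisely when every internal edge is conjugate. For ZIP and exponential loads, a single load that is not an impedance breaks the independence at every internal edge above it, except possibly at the first bus.

These results concern exact independence in the voltage distribution. They do not bound the dependence when it is present, and so they are consistent with the good performance on simulated AC data reported in [2]. The classification assumes a single-phase feeder, two random real parameters per load, and Assumption 3. Removing these restrictions, especially for coupled three-phase lines, remains open.
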